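# COUNTEREXAMPLES TO THE CLASSICAL MULTIGRID CYCLE AND A CONVERGENT AVERAGED CYCLE FOR NONSYMMETRIC POSITIVE DEFINITE OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For symmetric positive definite complementarity problems, Mandel's multigrid method converges regardless of the quality of the coarse grids. We determine what remains of this without symmetry. For M-matrices that are diagonally dominant by rows and columns, with aggregation and damped Jacobi smoothing, the classical method is always convergent in only one case: two grids, one smoothing step and no obstacle. A second smoothing step, a third grid or an obstacle each admits a counterexample for every damping factor in $(0,1)$. We then modify the cycle, without changing the order of its work. With suitably damped diagonal smoothers, the new cycle converges for every positive definite matrix, every lower obstacle, every cycle index and all nonnegative full-rank prolongations with row sums at most one. For matrices dominant by rows and columns, with aggregation and cycle index at least two, one absolute damping factor suffices, and the error bound does not depend on the skew-symmetric part.

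## §1. The Multigrid Algorithms

A discretized elliptic obstacle problem has the form

$$x\ge c,\qquad Ax\ge b,\qquad (x-c)^T(Ax-b)=0. \tag{1.1}$$

We assume that $A\in R^{N\times N}$ is positive definite, that is, $\|v\|^2:=v^TAv>0$ for $v\ne0$. Symmetry is not assumed. Then (1.1) has a unique solution $x^*$. We also admit the problem *without obstacle*, $Ax=b$, for which all constraints and projections below are omitted. We write $|v|$ for the Euclidean norm and $|v|_D^2=v^TDv$.

Number the grids from the finest, $j=0$, to the coarsest, $j=l$. The prolongation $P_j$ from grid $j+1$ to grid $j$ is nonnegative, has full column rank, and has row sums at most one. Put

$$\Pi_j=P_0\cdots P_{j-1},\qquad A_j=\Pi_j^TA\Pi_j ,\qquad \|v\|^2=v^TA_jv\ \text{ on grid } j. \tag{1.2}$$

We call $P_j$ an *aggregation* if its entries are 0 or 1. The supports of its columns are then the aggregates. A node need not belong to any aggregate.

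The classical cycle of Mandel [8] and Zeng [18] treats a problem with data $(A,b,c)$ and prolongation $P=(p_{ik})$ as follows.

(1) Apply $\nu_1$ steps of the projected Jacobi method (PJOR), $x\leftarrow\max\{c,\,x+\omega D^{-1}(b-Ax)\}$, where $D=\operatorname{diag}A$.

(2) Put $x\leftarrow x+Pw$, where $w$ is obtained from the problem with data

$$P^TAP,\qquad P^T(b-Ax),\qquad \big(\max\{c_i-x_i:\ p_{ik}>0\}\big)_k. \tag{1.3}$$

This problem is solved exactly on the coarsest grid, and otherwise by $\gamma$ cycles started from zero.

(3) Apply $\nu_2$ steps of PJOR.

Let $\nu=\nu_1+\nu_2\ge1$. The method is called TWG if $l=1$ and MGM in general.

For symmetric $A$, convergence follows from the decrease of the energy [8]. Rates for symmetric problems are studied in [1, 17]. For nonsymmetric diagonally dominant $A$, Zeng [18] obtained convergence when $\nu$ exceeds a threshold depending on the problem. He reached $\nu\ge1$ only for prolongation by injection, which we understand as extension by zero.

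More is known without obstacle. Elliptic problems can be treated by perturbation if the coarsest grid is fine enough [2, 9]. Notay [13, 14] proved two-grid convergence with one damped Jacobi step for M-matrices dominant by rows and columns. The multilevel bounds in [10, 11] impose approximation or compatibility conditions on the transfer operators. For the related aggregation methods for Markov chains, Pultarová and Marek [16] found that two-level and multilevel convergence need not go together. For nonsymmetric inequalities, the cycle of Bueler and Farrell [3] is supported by experiments.

In §2 we show that Notay's case is the only one in which the classical cycle is safe. In §3 we prove convergence of the following *averaged cycle*. To our knowledge, neither result was known.

Choose positive diagonal matrices $D_j$ with

$$|A_jv|^2_{D_j^{-1}}\le 2\|v\|^2\qquad\text{for all } v \text{ on grid } j. \tag{1.4}$$

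A large multiple of the identity always satisfies (1.4). Under the assumptions of Lemma 2.1, so does $\operatorname{diag}A_j$. Given $x^0\ge c$, distribute the obstacle over the grids by

$$m_0=x^0-c,\qquad (m_{j+1})_k=\min\{(m_j)_i:\ (P_j)_{ik}>0\},$$

$$c_j=P_jm_{j+1}-m_j\quad(j<l),\qquad c_l=-m_l. \tag{1.5}$$

Grid $j$ stores two vectors $u_j,y_j$. They are initially zero and are kept between calls. The procedure CYCLE$(j,f)$ has three steps.

(1) Pre-smoothing: $z=\max\{c_j,\ u_j+\omega D_j^{-1}(f-A_jy_j)\}$.

(2) Correction: if $j=l$, put $y_j=z$. Otherwise call CYCLE$(j+1,P_j^T(f-A_jz))$ $\gamma$ times, let $\bar w$ be the **mean** of the returned vectors, and put $y_j=z+P_j\bar w$.

(3) Post-smoothing: $u_j\leftarrow\max\{c_j,\ u_j+\omega D_j^{-1}(f-A_jy_j)\}$. Return $y_j$.

The iterate $x^k$ is $x^0$ plus the vector returned by the $k$-th call of CYCLE$(0,b-Ax^0)$. The work is of the same order as that of a classical cycle with $\nu_1=\nu_2=1$.

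Several ingredients are borrowed. The splitting (1.5) is Tai's constraint decomposition [17], and separate unknowns on all grids form Griebel's generating system [4]. Steps (1) and (3) are an extragradient pair in the manner of Korpelevich [5] and Popov [15]. Averaging of iterates is used by Nemirovski [12] and in the sliding methods [6, 7]. The main new step in the analysis is Lemma 3.3, which for $\gamma\ge2$ bounds the interaction of all grids independently of their number.

## §2. The Divergence of TWG and MGM

Let $\mathcal D$ be the class of matrices with positive diagonal and nonpositive off-diagonal entries that are strictly diagonally dominant by rows and by columns. They are positive definite M-matrices. Throughout this section $0<\omega<1$, and $C$ is the cyclic shift, $(Cx)_i=x_{i-1}$.

The first two lemmas are known (see [13, 14]). We include their short proofs.

**Lemma 2.1.** *Let $A$ be positive definite and weakly diagonally dominant by rows and columns, and let all $P_j$ be aggregations. Then every $A_j$ has the same properties, and $D_j=\operatorname{diag}A_j$ satisfies* (1.4).

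*Proof.* For an aggregate $I$ we have $\sum_{i,k\in I}a_{ik}\ge\sum_{i\in I}\sum_{k\notin I}|a_{ik}|$, and likewise for columns. So dominance is inherited. Write $A_j=D-F$ with $D=D_j$. The Cauchy–Schwarz inequality gives $|Fv|^2_{D^{-1}}\le\sum_{i,k}|f_{ik}|v_k^2\le|v|_D^2$. Hence $|A_jv|^2_{D^{-1}}\le2|v|_D^2-2v^TFv=2\|v\|^2$. ∎

**Lemma 2.2.** *If $A\in\mathcal D$ and $\nu=1$, then* TWG *without obstacle converges.*

*Proof.* Let $Q$ be the $D$-orthogonal projection whose kernel is the range of $P$. The error $e$ after a correction satisfies $P^TAe=0$. Therefore

$$|Q(e-\omega D^{-1}Ae)|_D^2=|Qe|_D^2-2\omega\|e\|^2+\omega^2|Ae|^2_{D^{-1}}\le|Qe|_D^2-2\omega(1-\omega)\|e\|^2 .$$

A correction does not change $Qe$. So the successive values of $\|e\|^2$ are summable. ∎

**Theorem 2.1.** *For every $\nu\ge2$ and $0<\omega<1$ there are $A\in\mathcal D$ and an aggregation into pairs for which* TWG *without obstacle has spectral radius greater than one.*

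*Proof.* On two rings of $n$ nodes take $A=\operatorname{diag}(I-C,\,I-C^k)$, and aggregate corresponding nodes. We find an unstable Fourier mode on which the coarse matrix is invertible. The instability then persists for $A+\delta I\in\mathcal D$ with small $\delta>0$.

Let $m(a)=\omega\sum_{j<\nu}(1-\omega a)^j$, so that $(1-\omega a)^\nu=1-am(a)$. Since $m'(0)<0$, there is a root of unity $\vartheta\neq1$ with $\operatorname{Im}m(1-\vartheta)>0$. Let $n$ be a large multiple of its order, put $\xi=2\pi/n$, and choose $k$ with $e^{-ik\xi}=\vartheta$.

On the mode $Cx=e^{-i\xi}x$, the two blocks of $A$ act as $a=1-e^{-i\xi}$ and $a'=1-\vartheta$. The correction makes the error a multiple of $(a',-a)$, and it preserves the difference of the two components. Hence TWG has the eigenvalue

$$\lambda=1-\frac{aa'\,(m(a)+m(a'))}{a+a'}=1-i\xi\,(\nu\omega+m(a'))+O(\xi^2).$$

Its real part exceeds one for large $n$. ∎

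**Remark 2.1.** Good aggregates do not remove the difficulty. With the same pairs take

$$A=\begin{pmatrix}I-\frac34C&-\frac14I\\ -\frac14I&I-\frac34C^T\end{pmatrix}.$$

Then $\min_w|v-Pw|_D^2\le2\,v^TAv$ for all $n$. In the basis of sums and differences, the symbol of $A$ is

$$\hat A=\begin{pmatrix}\mu&iq\\ iq&\mu+\frac12\end{pmatrix},\qquad \mu=\tfrac34(1-\cos\xi),\quad q=\tfrac34\sin\xi .$$

Its Schur complement $\mu+\frac12+q^2/\mu$ equals 2. So TWG has the eigenvalue $1-2\,m(\hat A)_{22}$, which tends to $4(1-\omega/2)^\nu-3$ as $\xi\to0$. For $\omega=2/3$ this is below $-1$ for every $\nu\ge2$. Again a small shift $\delta I$ may be added.

**Theorem 2.2.** *For all $\nu\ge1$, $\gamma\ge1$, $l\ge2$ and $0<\omega<1$ there are $A\in\mathcal D$ and aggregations for which* MGM *without obstacle has spectral radius greater than one.*

*Proof.* Take the upwind matrix $A=I-C$ on a ring of $2\gamma L^2$ nodes, and aggregate arcs of $L$ consecutive nodes. Then $A_1=I-C$ on a ring of $2\gamma L$ nodes. Let grid 2 have this whole ring as one aggregate. If $l>2$, take $2^{l-2}$ disjoint copies and merge them in pairs on the further grids.

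Put $\xi=\pi/(\gamma L)$ and $z=e^{-i\xi}$, and consider the errors with $x_{i-L}=zx_i$. They form an invariant subspace on which all residuals on grid 2 vanish. The same holds for $A+\delta I$, so by continuity it suffices to find an unstable eigenvalue on this subspace for $\delta=0$.

The correction consists of $t=\gamma\nu$ Jacobi steps on grid 1. On the arc $\{1,\dots,L\}$ the entries of $Ax$ sum to $(1-z)x_L$, and $A_1$ acts as $1-z$. So on this arc the correction subtracts the constant $(1-g)x_L$, where $g=(1-\omega+\omega z)^t$.

The subspace has the basis $(\zeta_k^{L-i})_i$, where $\zeta_k=e^{-i(\xi+2\pi k)/L}$ and $-L/2<k\le L/2$. The $\nu$ smoothing steps multiply the $k$-th basis vector by $s_k=(1-\omega+\omega\zeta_k)^\nu$. The vector equal to one on the arc has the coefficients

$$d_k=\frac{1-\bar z}{L(1-\bar\zeta_k)}.$$

Thus every root $\lambda$ of

$$1+(1-g)\sum_k\frac{d_ks_k}{\lambda-s_k}=0 \tag{2.1}$$

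is an eigenvalue of the cycle.

Put $\lambda=g+t\omega\xi^2\mu$ with $|\mu|\le1$, and let $L\to\infty$. We have $1-g=it\omega\xi+O(\xi^2)$. For fixed $k\ne0$,

$$d_k\sim\frac{\xi}{2\pi k},\qquad \lambda-s_k\sim it\omega\xi\,(2k-1).$$

On the unit circle, $1-(1-\omega+\omega\zeta)^\nu$ has only the simple zero $\zeta=1$. Together with the last relation, this gives $|\lambda-s_k|^{-1}=O(1/(|k|\xi))$ uniformly in $k\ne0$. Also $d_k=O(\xi/|k|)$. By dominated convergence, the terms with $k\neq0$ contribute to the left side of (2.1)

$$\frac{\xi}{2\pi}\sum_{k\ne0}\frac1{k(2k-1)}+o(\xi)=\frac\xi\pi+o(\xi).$$

Moreover $d_0=1+i\xi/2+O(\xi^2)$ and $s_0=1-it\omega\xi^2/\pi+O(\xi^4)$. After multiplication by $\lambda-s_0$, the left side of (2.1) becomes

$$(\lambda-s_0)\Big(1+\frac\xi\pi+o(\xi)\Big)+(1-g)d_0s_0=t\omega\xi^2\Big(\mu-\frac12+o(1)\Big),$$

uniformly in $|\mu|\le1$. By Rouché's theorem there is a root with $\mu\to\frac12$. Since $|g|=1-\frac12t\omega(1-\omega)\xi^2+O(\xi^4)$, this root satisfies

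$$|\lambda|=1+\tfrac12t\omega^2\xi^2+o(\xi^2)>1 .\qquad∎$$

It remains to show that Lemma 2.2 fails in the presence of an obstacle. The idea is to clip the coarse correction at the right phase of a weakly damped oscillation, so that the oscillation is sustained.

**Theorem 2.3.** *For every $\nu\ge1$ and $0<\omega<1$ there are $A\in\mathcal D$, an obstacle $c$ and an aggregation with a single aggregate for which* TWG*, with $b=0$, has a nonconstant periodic orbit of feasible vectors.*

*Proof. Step 1: a reduction.* We may replace $\omega D^{-1}$ in PJOR by any positive diagonal $R\le\omega D^{-1}$. Indeed, put $G=\omega R^{-1}-D\ge0$ and double the problem:

$$A'=\begin{pmatrix}A+G&-G\\-G&A+G\end{pmatrix}\in\mathcal D,\qquad P'=\begin{pmatrix}P\\P\end{pmatrix},\qquad c'=\begin{pmatrix}c\\c\end{pmatrix}.$$

On vectors $(x,x)$, TWG for the doubled problem is TWG for the original one with $R$ in place of $\omega D^{-1}$.

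*Step 2: the matrix.* Let $M$ be a large multiple of 6, $L=M^2$ and $\theta=3\pi/2$. The unknowns are a ring $x_1,\dots,x_{2L}=x_0$, an isolated node $x_\circ$, and *gates* $x_{[a]}$ for finitely many $a\in[0,1]$, to be chosen later. Define

$$(Ax)_i=(1+\delta)x_i-x_{i-1},\qquad (Ax)_\circ=(M-1)x_\circ,$$

$$(Ax)_{[a]}=\beta\Big(x_{[a]}-\frac{1-a}2\,x_{3L/2}-\frac a2\,x_{11L/6}\Big).$$

For given $\delta>0$ and given gates, $A\in\mathcal D$ when $\beta>0$ is small. The aggregate consists of the nodes $1,\dots,L$, the isolated node and the gates.

Let $W$ be diagonal, with entries $L/\theta$, $M/(M-1)$ and $M/\beta$ on the three kinds of nodes. Then $B=WA$ does not depend on $\beta$. Put $g^T=P^TA$. Until Step 5 we set $\beta=0$ in $g$. The gates then have no influence on the other unknowns, and in the periodic solutions below $x_{[a]}=(1-a)x_{[0]}+ax_{[1]}$.

*Step 3: a periodic solution in continuous time.* Fix a smooth, even, $2\pi$-periodic function $r=\sum r_ne^{int}\ge0$, supported in $|t|\le\pi/8$ modulo $2\pi$, with $r_1=1$. We seek periodic $x(t)$ and $w(t)$ with

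$$\dot x=-Bx+Pw,\qquad g^Tx=r. \tag{2.2}$$

With $Q=I-Pg^T/(g^TP)$ and $y=Qx$, this is the ordinary differential equation

$$\dot y=-QB\big(y+Pr/(g^TP)\big),\qquad y\in\ker g^T. \tag{2.3}$$

First let $\delta=0$ and $n\ne0$. Denote the $n$-th Fourier coefficients of $x$ and $w$ by $X$ and $inV_n$. Put $\rho=(1+in\theta/L)^{-1}$ and $q=\rho^L$. For $0\le k\le L$, the ring equations give $X_k-V_n=\rho^k(X_0-V_n)$ and $X_{L+k}=\rho^kX_L$. Hence

$$X_L=\frac{V_n}{1+q},\qquad X_\circ=\frac{inV_n}{M+in},\qquad X_{[a]}=X_\circ+\frac{M\big((1-a)X_{3L/2}+aX_{11L/6}\big)}{2(M+in)}.$$

The constraint $X_L-X_0+(M-1)X_\circ=r_n$ becomes

$$Z_nV_n=r_n,\qquad Z_n=\frac{1-q}{1+q}+\frac{(M-1)\,in}{M+in}.$$

As $|q|<1$, we have $\operatorname{Re}Z_n\ge(M-1)/(M^2+1)$. So the coefficients are uniquely determined. Using $2X_L=V_n+r_n-(M-1)X_\circ$, we see that $inV_n$ and $X_{[a]}$ are $O(M|n||r_n|)$, uniformly in $M$, $n$ and $a$.

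For fixed $n$ we have $q=i^n+O(M^{-2})$. Therefore $|Z_n|$ stays away from zero as $M\to\infty$ if $|n|\ge2$, whereas $Z_1=(1-i)/M+O(M^{-2})$. By dominated convergence, the parts with mean zero satisfy

$$\frac wM\to-\cos t-\sin t,\qquad \frac{x_{[a]}}M\to\varphi_a(t):=-\frac{1-a}2\cos\Big(t+\frac\pi4\Big)-\frac a2\cos\Big(t-\frac\pi4\Big) \tag{2.4}$$

in $C^2$, uniformly in $a$.

For fixed $M$, equation (2.3) shows that these parts remain uniquely determined for small $\delta>0$ and depend continuously on $\delta$ in $C^2$. For $\delta>0$ the mean values are also unique:

$$\bar x=B^{-1}P\bar w,\qquad \bar w=\frac{r_0}{\theta+1-1/M}.$$

Thus $\bar w/M\to0$. We fix $M$ large and then $\delta>0$ small. Then (2.2) has a unique periodic solution, and it is as close to the limits (2.4) as we wish, up to additive constants in the gates.

*Step 4: discrete time.* Let $h=2\pi/p$, $\varepsilon=h/\nu$ and $R=\var W$ with $\var=\varepsilon$. For large $p$ we have $R\le\omega D^{-1}$, independently of $\beta$. Consider the $p$-periodic linear problem

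$$x^k=(I-\varepsilon B)^\nu x^{k-1}+Pw^k,\qquad g^Tx^k=r(kh). \tag{2.5}$$

Applying $Q$ turns (2.5) into a consistent one-step scheme for (2.3). The monodromy matrix of (2.3) does not have the eigenvalue one. So for large $p$, (2.5) has a unique solution, and this solution converges uniformly to $x(t)$. Its first and second difference quotients converge too, since they satisfy the same scheme with difference quotients of $r$ as data.

By the *full orbit* we mean all vectors $(I-\varepsilon B)^sx^k$ with $0\le s\le\nu$. We claim that for each $k$ with $r(kh)>0$, some gate attains its minimum over the full orbit at $x^k$ and nowhere else.

We may assume $|kh|\le\pi/8$. There $\varphi_0'>0>\varphi_1'$, so some $a\in[0,1]$ gives $x_{[a]}^{k-1}=x_{[a]}^{k+1}$. By (2.4), $kh$ is then close to the minimum point $t_a$ of the sinusoid $\varphi_a$.

On $|t-t_a|\le\pi/16$, both $\varphi_a''$ and $\varphi_a'+\cos t+\sin t$ have positive lower bounds. The first bound makes the sequence $x^j_{[a]}$ strictly convex in this window, so its only minimum there is at $j=k$. The second bound shows that each smoothing step in the window raises the gate, because the increment is $\varepsilon(\dot x_{[a]}-w)+o(\varepsilon)$. Outside the window, $\varphi_a$ exceeds its minimum by a fixed amount. This proves the claim.

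*Step 5: the obstacle.* Fix $p$, and install one such gate for each $k$ with $r(kh)>0$. The finite linear system (2.5) is nonsingular, so the strict minima persist for small $\beta>0$. Fix such a $\beta$ with $A\in\mathcal D$. At every node, let $c$ be the minimum value over the full orbit.

The full orbit is feasible, so the projections in PJOR never act. Each $w^k$ satisfies the coarse obstacle in (1.3), and its coarse residual is $P^TAx^k=r(kh)\ge0$. When this residual is positive, a gate of $x^k$ lies on the obstacle, so $w^k$ equals the coarse obstacle. Thus $w^k$ solves the coarse problem exactly.

Consequently $(I-\varepsilon B)^{\nu_2}x^k$ is a periodic orbit of TWG. It is nonconstant, because $r$ is nonconstant and $I-\varepsilon B$ is invertible. ∎

The examples of Theorems 2.1 and 2.3 satisfy the assumptions on the matrix and the prolongation in [18, Theorem 3.1]. So the threshold for $\nu$ in that theorem cannot be chosen independently of the problem.

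## §3. The Convergence of the Averaged MGM

**Lemma 3.1** (cf. Tai [17]). *The obstacles* (1.5) *satisfy $c_j\le0$ and $\sum_j\Pi_jc_j=c-x^0$. For every $x\ge c$ there are vectors $q_j$, with $q_0=x-x^0$, such that*

$$v_j:=q_j-P_jq_{j+1}\ge c_j\quad(j<l),\qquad v_l:=q_l\ge c_l .$$

*The $k$-th entry of $q_{j+1}$ lies between the extreme values of $q_j$ on the support of the $k$-th column of $P_j$.*

*Proof.* Since $m_j\ge0$ and the row sums are at most one, $P_jm_{j+1}\le m_j$. The sum $\sum_j\Pi_jc_j$ telescopes. Let $m_j',c_j'$ be defined by (1.5) with $x$ in place of $x^0$, and put $q_j=m_j'-m_j$. Then $v_j=c_j-c_j'\ge c_j$. Finally, a difference of two minima lies between the extreme values of the difference. ∎

Let $K$ be the least constant with the following property. For every $c$ and all $x^0,x\ge c$ there are $v_j\ge c_j$ with

$$\sum_j\Pi_jv_j=x-x^0,\qquad \sum_j\gamma^{-j}|v_j|_{D_j}^2\le K\|x-x^0\|^2. \tag{3.1}$$

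Lemma 3.1 gives $\max_i|(q_j)_i|\le\max_i|x_i-x_i^0|$, so $K$ is finite. Without obstacle we define $K$ without the constraints.

The constant $K$ depends only on $A+A^T$, the $D_j$, the $P_j$ and $\gamma$. If $D_j=\operatorname{diag}A_j$, it is therefore independent of the skew-symmetric part of $A$.

**Theorem 3.1.** *Let $A$ be positive definite, let the $P_j$ be as in §1, and let the $D_j$ satisfy* (1.4). *Suppose that*

$$0<\omega\le\frac1{200}\quad\text{if }\gamma\ge2,\qquad 0<\omega\le\frac1{25(l+1)}\quad\text{if }\gamma=1 .$$

*Then for all $b$, $c$ and $x^0\ge c$, the iterates of the averaged cycle are feasible and*

$$\sum_{k=1}^\infty\|x^k-x^*\|^2\le\Big(1+\frac K\omega\Big)\|x^0-x^*\|^2 . \tag{3.2}$$

*In particular $x^k\to x^*$. If $T\ge4(1+K/\omega)$, the mean $\bar x$ of $x^1,\dots,x^T$ satisfies*

$$\|\bar x-x^*\|\le\tfrac12\|x^0-x^*\| .$$

*Restarting from $\bar x$ every $T$ cycles thus gives global linear convergence.*

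The proof uses two lemmas. The first is the usual extragradient estimate on a single grid. We omit the index $j$ and number the calls on that grid by $n$, with $u^0=z^0=y^0=0$.

**Lemma 3.2.** *Let $g^n=Ay^n-f^n$. For every $v\ge c_j$ and every initial segment of the calls,*

$$2\omega\sum_n(g^n)^T(z^n-v)+\frac16\sum_n\|z^n-z^{n-1}\|^2\le|v|_D^2+4\omega^2\sum_n\|y^n-y^{n-1}\|^2 .$$

*Proof.* Put $\tilde g^n=Ay^{n-1}-f^n$. Steps (3) and (1) are $D$-orthogonal projections onto the same convex set. Hence

$$2\omega(g^n)^T(u^n-v)\le|u^{n-1}-v|_D^2-|u^n-v|_D^2-|u^n-u^{n-1}|_D^2,$$

$$2\omega(\tilde g^n)^T(z^n-u^n)\le|u^n-u^{n-1}|_D^2-|z^n-u^n|_D^2-|z^n-u^{n-1}|_D^2 .$$

By Young's inequality and (1.4),

$$2\omega(g^n-\tilde g^n)^T(z^n-u^n)\le\tfrac12|z^n-u^n|_D^2+4\omega^2\|y^n-y^{n-1}\|^2 .$$

Also $\|w\|^2\le|Aw|_{D^{-1}}|w|_D$, so (1.4) implies

$$\|w\|^2\le2|w|_D^2. \tag{3.3}$$

Therefore

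$$\tfrac16\|z^n-z^{n-1}\|^2\le|z^n-u^{n-1}|_D^2+\tfrac12|z^{n-1}-u^{n-1}|_D^2 .$$

Add this to the first three inequalities and sum over $n$. ∎

To compare the grids, we place $T$ cycles on a common time axis. The $n$-th call on grid $j$ occupies the *$j$-interval* $((n-1)\gamma^{-j},n\gamma^{-j}]$. On this interval put

$$Z_j(t)=\Pi_jz_j^n,\qquad Y_j(t)=\Pi_jy_j^n .$$

On $(0,T]$ let $X=\sum_jZ_j$ and $e=X-v$, where $v=x^*-x^0$. All functions of $t$, including the constant $v$, are extended by zero to $t\le0$. Define

$$[F]^2=\int_0^T\|F(t)\|^2dt,\qquad \Delta_jF(t)=F(t)-F(t-\gamma^{-j}),\qquad S^2=\sum_j[\Delta_jZ_j]^2 .$$

Let $E_j$ denote averaging over the $j$-intervals. By induction from $j=l$, the use of the mean in step (2) gives

$$Y_j=E_j\sum_{i\ge j}Z_i=E_jX-\sum_{i<j}Z_i . \tag{3.4}$$

**Lemma 3.3.** *Under the assumptions of Theorem 3.1,*

$$4\omega^2\sum_j[\Delta_jY_j]^2\le\omega[e]^2+\omega\|v\|^2+\tfrac16S^2 .$$

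*Proof.* Let $q=\gamma^{-1/2}$. Suppose that $F$ is constant on $i$-intervals and $i\le j$. Then $\Delta_jF$ equals $\Delta_iF$ on the first $j$-interval of each $i$-interval, and vanishes elsewhere. So

$$[\Delta_jF]=q^{j-i}[\Delta_iF]\le2q^{j-i}[F].$$

The martingale differences $F_0=E_0e$ and $F_i=(E_i-E_{i-1})e$ are orthogonal, so $\sum_i[F_i]^2=[e]^2$. By (3.4),

$$Y_j=\sum_{i\le j}F_i+v-\sum_{i<j}Z_i .$$

It follows that

$$[\Delta_jY_j]\le2\sum_{i\le j}q^{j-i}[F_i]+q^j\|v\|+\sum_{i<j}q^{j-i}[\Delta_iZ_i].$$

Taking the Euclidean norm over $j$, we obtain a bound

$$\Big(\sum_j[\Delta_jY_j]^2\Big)^{1/2}\le\alpha_1[e]+\alpha_2\|v\|+\alpha_3S .$$

For $\gamma\ge2$, Young's convolution inequality allows

$$\alpha_1=\frac2{1-q},\qquad\alpha_2=\frac1{\sqrt{1-q^2}},\qquad\alpha_3=\frac q{1-q},$$

so that $\alpha_1^2+\alpha_2^2\le49$ and $\alpha_3^2\le6$. For $\gamma=1$ we have $F_i=0$ for $i\ge1$, and we may take $\alpha_1^2=4(l+1)$, $\alpha_2^2=l+1$ and $\alpha_3^2=l(l+1)$.

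In both cases $4\omega(\alpha_1^2+\alpha_2^2)+24\omega^2\alpha_3^2\le1$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 3.1.* Since $z_j^n\ge c_j$ and $\Pi_j\ge0$, Lemma 3.1 gives $x^0+X(t)\ge c$. The iterate $x^k$ is the mean of $x^0+X$ over $(k-1,k]$, so it is feasible.

Put $G=A(x^0+X)-b$. By (1.1) and feasibility,

$$G^Te=\|e\|^2+(Ax^*-b)^Te\ge\|e\|^2 .$$

The right-hand side passed to grid $j$ is $\Pi_j^T\big(b-Ax^0-A\sum_{i<j}Z_i\big)$. With (3.4), this shows that $g_j^n=\Pi_j^TE_jG$ on the $n$-th $j$-interval.

Choose the $v_j$ as in (3.1) for $x=x^*$. Since $Z_j-\Pi_jv_j$ is constant on $j$-intervals,

$$\sum_j\gamma^{-j}\sum_n(g_j^n)^T(z_j^n-v_j)=\sum_j\int_0^TG^T(Z_j-\Pi_jv_j)\,dt=\int_0^TG^Te\,dt\ge[e]^2 .$$

Multiply the inequality of Lemma 3.2 by $\gamma^{-j}$, sum over $j$, and apply Lemma 3.3. This gives

$$2\omega[e]^2+\tfrac16S^2\le K\|v\|^2+\omega[e]^2+\omega\|v\|^2+\tfrac16S^2 .$$

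Hence

$$\sum_{k\le T}\|x^k-x^*\|^2=[E_0e]^2\le[e]^2\le(1+K/\omega)\|v\|^2$$

for every $T$, which is (3.2). The bound for $\bar x$ follows by convexity. ∎

By Lemma 2.1, the theorem applies with the ordinary Jacobi diagonals to every $A\in\mathcal D$ and all aggregations. This includes every example of §2.

## §4. The Rate of Convergence

Two-grid conditions on the symmetric parts suffice for a rate independent of the number of grids. Below, $\operatorname{osc}_Jv=\max_Jv-\min_Jv$.

**Corollary 4.1.** *In the setting of Theorem 3.1, suppose that $|v|^2_{D_l}\le\kappa\|v\|^2$ on grid $l$. Suppose also that for all $v$ on each grid $j<l$:*

(i) *without obstacle, $\min_w|v-P_jw|^2_{D_j}\le\kappa\|v\|^2$;*

(ii) *with obstacle, $P_j$ is an aggregation whose aggregates $J$ partition the grid, and*

$$\sum_J\Big(\sum_{i\in J}(D_j)_{ii}\Big)(\operatorname{osc}_Jv)^2\le\kappa\|v\|^2 .$$

*If $\gamma>\sigma:=(1+\sqrt{2\kappa})^2$, then $K\le\kappa\gamma/(\gamma-\sigma)$ for every $l$.*

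*Proof.* In case (i), start from $q_0=x-x^0$ and let $q_{j+1}$ be the minimizer $w$ for $v=q_j$. In case (ii), take the $q_j$ of Lemma 3.1. In both cases the corresponding $v_j$ satisfy $|v_j|_{D_j}^2\le\kappa\|q_j\|^2$. By (3.3),

$$\|q_{j+1}\|^2=\|q_j-v_j\|^2\le\sigma\|q_j\|^2 .$$

Now sum the geometric series in (3.1). ∎

Condition (i) is the weak approximation property used in the two-grid theory [13, 14]. On regular grids one can also estimate $K$ directly. This gives linear complexity for equations whose skew-symmetric part has no structure beyond being local and bounded.

**Corollary 4.2.** *Let $d\ge3$, and index the unknowns by $\{1,\dots,2^l\}^d$. Suppose that $a_{ik}=0$ for $|i-k|>\varrho$, that $|Av|\le|v|$ for all $v$, and that for some $\mu>0$*

$$v^TAv\ge\mu\sum_{|i-k|=1}(v_i-v_k)^2, \tag{4.1}$$

*where $v$ is extended by zero. Then the error of any approximate solution of $Ax=b$, measured in the norm $(v^TAv+|Av|^2)^{1/2}$, can be reduced by a factor $\epsilon\le\frac12$ in*

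$$O\big(\mu^{-1}N\log(1/\epsilon)\big)$$

*arithmetic operations. The constant depends only on $d$ and $\varrho$.*

*Proof.* Apply the averaged cycle to the equivalent equation $\hat Ax=(I+A^T)b$, where $\hat A=(I+A^T)A$. We have $v^T\hat Av=v^TAv+|Av|^2$ and

$$|\hat Av|^2\le4|Av|^2\le4\,v^T\hat Av .$$

Let the nodes of grid $j$ be the dyadic cubes of side $2^j$. Then $D_j=2\Pi_j^T\Pi_j$ satisfies (1.4) for $\hat A$.

Let $Q_j$ denote averaging over these cubes, with $Q_{l+1}=0$, and define $v_j$ by $\Pi_jv_j=(Q_j-Q_{j+1})v$. The discrete Poincaré and Friedrichs inequalities, together with (4.1), give

$$|v_j|_{D_j}^2=O(4^j/\mu)\,v^TAv .$$

For $\gamma=5$ this yields $K=O(1/\mu)$.

The coarse matrices have bounded stencils and are formed in $O(N)$ operations. One cycle costs $O(N\sum_j5^j2^{-dj})=O(N)$ operations. Theorem 3.1, with $\omega=1/200$ and restarts, gives the result. ∎

**Remark 4.1.** The counterexamples of §2 concern Jacobi smoothing and depend on the parameters of the cycle. Those of Theorems 2.2 and 2.3 use large aggregates. Theorem 3.1 covers one-sided obstacles only, and we have not tried to optimize its bounds on $\omega$.
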